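# Graphon Filters of Finite Order: The Price of One Unseen Node

Claude

*Autonomous unpublished manuscript*

***Abstract*—The coefficients of a graph filter are often chosen on a graphon or a subnetwork and then used on a larger graph. We determine, up to constants, the worst-case accuracy with which a polynomial filter of order $K$ designed in this way can realize a Lipschitz frequency response. If the target graph is known exactly, error $O(K^{-3/2})$ is always achievable. If it is an $n$-node sample from a known graphon, the optimal worst-case error is of order $1/(K\sqrt{\min\{K,\log n\}})$ for $K\le n^{1-\epsilon}$ and any fixed $\epsilon>0$. For $K$ up to a small power of $n$, the same lower bound holds, with probability at least $1/2$, even if the designer also sees all but one node of the target graph. A subnetwork of $\sqrt n$ nodes already attains this rate. We obtain matching bounds, in the same ranges, under polynomial decay of the graphon eigenvalues.**

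***Index Terms*—graphons, graph filters, filter order, transferability, lower bounds**

## I. Introduction

A graph filter of order $K$ costs $K$ rounds of exchanges between neighbors. On a large or growing network, its coefficients have to be chosen before the whole network is known. Ruiz, Chamon and Ribeiro [1] proposed to design such filters on a graphon. They studied the convergence of graph filters with a Lipschitz response $h$ to their graphon counterparts, and tested filters fitted on a subnetwork on the full network.

Convergence has since been extended to all graphons and all continuous responses [2], [3]. Finite-sample bounds are available [3]–[5], as are graphon-based design algorithms [6]. These transferability bounds control how a given filter changes with the graph. They leave open how accurately a filter of a given order can be designed. Jackson's theorem [7] approximates any Lipschitz $h$ with error $O(1/K)$ using no information about the network, so the value of a graphon or a subnetwork lies in what it gains over $1/K$.

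We find this gain. The table gives the error for $1$-Lipschitz responses, in the worst case over all graphons, when the target is a sampled graph with $n$ nodes.

| Information used for the design | Error | Range |
|---|---|---|
| The whole target graph | $O(K^{-3/2})$ | all $K$ |
| The graphon | $\Theta\big(1/(K\sqrt{\min\{K,\log n\}})\big)$ | $K\le n^{1-\epsilon}$ |
| Only a subnetwork of $\sqrt n$ nodes | same as the graphon | $K\le n^{1-\epsilon}$ |
| The graphon and $n-1$ of the nodes | same as the graphon | $K\le n^{c_0}$ |

Here $c_0>0$ is a small constant. On the graphon itself, the optimal error is $\Theta(K^{-3/2})$, a gain of $\sqrt K$. At most a factor of order $\sqrt{\log n}$ of this gain survives sampling, and one unseen node suffices to remove the rest.

The closest earlier work is in numerical linear algebra. Eigenvalue decay is known to accelerate Krylov methods [8] and spectral density estimation [9], and our upper bounds use the same idea of placing roots at large eigenvalues. Greenbaum [10] related finite-precision iterations to approximation on tiny intervals around the eigenvalues. Musco, Musco and Sidford [11] showed that, for condition number $\varkappa$, approximating $1/x$ on such intervals can require degree $\Omega(\varkappa^{1/5})$, against an upper bound of $O(\varkappa^{1/2})$. The idea that logarithmically many blurred eigenvalues can imitate an interval comes from their work. Our lower bounds lose only a constant factor. They also hold for the eigenvalues of actual random graphs, which take finitely many values, and for one input signal known to the designer.

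## II. Preliminary definitions

### A. Graphons and sampled graphs

A graphon is a symmetric measurable function $\mathbf W:[0,1]^2\to[0,1]$. Its shift operator is $(T_{\mathbf W}f)(u)=\int_0^1\mathbf W(u,v)f(v)\,dv$. We write $\Lambda(\mathbf W)$ for its spectrum, which contains $0$. For $\alpha\ge1/2$, let $\mathcal W_\alpha$ be the class of graphons whose eigenvalues, listed by decreasing modulus, satisfy $|\nu_j|\le j^{-\alpha}$. Since $\sum_j\nu_j^2\le1$, **the class $\mathcal W_{1/2}$ contains every graphon.**

The $\mathbf W$-random graph $\mathbf G_n$ has independent uniform labels $u_1,\dots,u_n$. Given the labels, distinct nodes $i,j$ are joined independently with probability $\mathbf W(u_i,u_j)$. Its adjacency matrix is $\mathbf S_n$, and $\mathbf A_n=\mathbf S_n/n$. We write $\Lambda(\mathbf G_n)$ for the spectrum of $\mathbf A_n$ together with $0$. A graphon signal $\phi\in L_2([0,1])$ gives the graph signal $[\mathbf x_n]_i=\phi(u_i)$.

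### B. Filters and design rules

Let $\mathcal P_K$ be the real polynomials of degree at most $K$, where $K\ge1$. As in [1, Thm. 2], a Lipschitz response $h:\mathbb R\to\mathbb R$ prescribes the output $h(\mathbf A_n)\mathbf x_n$. A filter of order $K$ produces $p(\mathbf A_n)\mathbf x_n$ with $p\in\mathcal P_K$.

**Definition 1.** A *design rule with $d$ unseen nodes* chooses $p\in\mathcal P_K$ as a measurable function of the labels of nodes $1,\dots,n-d$ and the edges among them. The rule may depend arbitrarily on $\mathbf W,\phi,h,K,n$, and on randomness independent of the target graph and its labels.

The case $d=n$ covers design on the graphon and training on independent samples. The case $d=1$ describes a network that gains one node after the design. Our rate is

$$R_\alpha(K,n)=\frac{1}{K\,\min\{K,\log n\}^{\alpha}} .$$

Norms are Euclidean, $L_2$ or operator norms. Constants $c,C>0$ depend only on $\alpha$, and on $\epsilon$ in statements that involve it.

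## III. Filter design on graphons and subnetworks

We begin with a form of Jackson's inequality for thin sets. Its proof uses the standard duality between approximation and moment matching (see, e.g., [12]).

**Lemma 1.** Let $E\subset\mathbb R$ be compact, let $h$ be $1$-Lipschitz, and let $Q$ be a real monic polynomial of degree $N\ge1$. Then

$$\min_{p\in\mathcal P_{2N}}\max_E|h-p|\le\frac{\pi}{N}\max_E|Q|^{1/N}.$$

*Proof.* Suppose that the left side, $e_*$, is positive. By Hahn–Banach, $e_*=\frac12\int h\,d(\mu-\mu')$ for mutually singular probability measures $\mu,\mu'$ on $E$ with equal moments up to order $2N$. Each has more than $N$ support points. Otherwise, integrating the square of the polynomial vanishing on its support would force the other measure onto the same finite set.

The measures therefore share orthonormal polynomials $P_0,\dots,P_N$ with positive leading coefficients. By the Chebyshev–Markov–Stieltjes inequalities [13, Ch. 2], their distribution functions differ by at most $1/\sum_{k=0}^NP_k(t)^2$ at almost every $t$. Put $V_k=P_{k-1}^2+P_k^2$. Integration by parts, the AM–GM inequality and Hölder's inequality give

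$$e_*\le\int_{\mathbb R}\frac{dt}{\sum_{k=1}^NV_k}\le\frac1N\prod_{k=1}^N\Big(\int_{\mathbb R}\frac{dt}{V_k}\Big)^{1/N}.\tag{1}$$

Let $a_k$ be the leading coefficient of $P_{k-1}$ divided by that of $P_k$. Then $\int dt/V_k=\pi a_k$. This is the normalization in Carmona-type formulas [14], and we recall its proof. The polynomials $\tilde P_k(z)=\int\frac{P_k(z)-P_k(t)}{z-t}d\mu(t)$ satisfy $a_k(P_{k-1}\tilde P_k-P_k\tilde P_{k-1})=1$. Hence

$$f=\frac{\tilde P_k+\mathrm i\tilde P_{k-1}}{P_k+\mathrm iP_{k-1}}$$

has imaginary part $-1/(a_kV_k)$ on $\mathbb R$. By interlacing of zeros, $f$ has no pole in the closed upper half-plane, and $f(z)\sim1/z$ at infinity. Integrating around a large upper half-disc gives $\int\operatorname{Im}f=-\pi$.

Finally, $a_1\cdots a_N$ is the least $L_2(\mu)$ norm of a monic polynomial of degree $N$, so it is at most $\max_E|Q|$. Substitute in (1). $\square$

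**Lemma 2.** Let $|\nu_j|\le j^{-\alpha}$ for all $j$, let $0\le\delta\le6$, and let $E$ be the closed $\delta$-neighborhood of $\{0,\nu_1,\nu_2,\dots\}\subset\mathbb R$. For every $1$-Lipschitz $h$,

$$\min_{p\in\mathcal P_K}\max_E|h-p|\le\frac{C}{K\min\{K,\log(18/\delta)\}^{\alpha}},$$

where the logarithm is infinite if $\delta=0$.

*Proof.* Let $m=\lfloor\min\{K/4,\log(1/\delta)/(3\alpha)\}\rfloor$. If $m\le0$, the minimum in the denominator is bounded, and Jackson's theorem on $[-7,7]$ suffices. Otherwise $\delta\le m^{-\alpha}e^{-2\alpha m}$. Set

$$Q(x)=\prod_{j=1}^m(x-\nu_j)^{r_j},\qquad r_j=1+\lfloor\log(m/j)\rfloor .$$

Comparison with integrals shows that $D=\deg Q$ lies in $[m,2m]$ and that $\sum_jr_j\log(m/j)\le3m$.

Given $x\in E$, choose $i<m$ with $|x-\nu_i|\le\delta$ if there is one, and put $i=m$ otherwise. Then $|x|\le2i^{-\alpha}$, so for $j\le m$,

$$|x-\nu_j|\le B_j:=3m^{-\alpha}(m/i)^\alpha(m/j)^\alpha .$$

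We have $\prod_jB_j^{r_j}\le(3e^{3\alpha}m^{-\alpha})^D(m/i)^{\alpha D}$. If $i<m$, we also have $|x-\nu_i|\le e^{-2\alpha m}B_i$, which supplies an extra factor $e^{-2\alpha mr_i}\le(m/i)^{-\alpha D}$. In both cases $|Q(x)|^{1/D}\le3e^{3\alpha}m^{-\alpha}$. Apply Lemma 1 to $Q^{\lfloor K/(2D)\rfloor}$, whose degree lies in $[K/4,K/2]$. $\square$

**Theorem 1** (Design for a known spectrum)**.** Let $h$ be $L$-Lipschitz.

(a) For every $\mathbf W\in\mathcal W_\alpha$, some $p\in\mathcal P_K$ satisfies $\|p(T_{\mathbf W})-h(T_{\mathbf W})\|\le CLK^{-1-\alpha}$.

(b) For every simple graph, some $p\in\mathcal P_K$ satisfies $\|p(\mathbf A_n)-h(\mathbf A_n)\|\le CLK^{-3/2}$.

(c) For every $K$ there is $\mathbf W\in\mathcal W_\alpha$ with $\|p(T_{\mathbf W})-|T_{\mathbf W}|\|\ge cK^{-1-\alpha}$ for all $p\in\mathcal P_K$.

*Proof.* Parts (a) and (b) are Lemma 2 with $\delta=0$, using $\operatorname{tr}\mathbf A_n^2\le1$ in (b). Part (c) is proved in Section V-B. $\square$

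To transfer a design, we need a polynomial rate of spectral convergence that is uniform over graphons. Results of this type go back to [15]. The following crude version is enough.

**Lemma 3.** For every graphon and $n\ge20$, the Hausdorff distance between $\Lambda(\mathbf G_n)$ and $\Lambda(\mathbf W)$ is at most $2n^{-1/8}$ with probability at least $1-2n^{-1/2}$.

*Proof.* Write $T=T_{\mathbf W}$ and define $B:L_2\to\mathbb R^n$ by $[Bf]_i=n^{-1/2}(Tf)(u_i)$. Let $\mathbf W_2$ be the kernel of $T^2$. The squared Hilbert–Schmidt norms of $\mathbf A_nB-BT$, $\mathbf A_n^2-BB^*$ and $B^*B-T^2$ are the mean squares, over nodes $i,k$ and points $v,w$, of

$$\begin{gathered}\tfrac1n\textstyle\sum_j[\mathbf S_n]_{ij}\mathbf W(u_j,v)-\mathbf W_2(u_i,v),\\ \tfrac1n\textstyle\sum_j[\mathbf S_n]_{ij}[\mathbf S_n]_{jk}-\mathbf W_2(u_i,u_k),\\ \tfrac1n\textstyle\sum_j\mathbf W(u_j,v)\mathbf W(u_j,w)-\mathbf W_2(v,w).\end{gathered}$$

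Conditionally on the labels appearing in $\mathbf W_2$, each expression has variance at most $1/(4n)$. The biases are at most $1/n$, $2/n$ and $0$, except for the terms $i=k$, which contribute at most $1/n$ in total. The three squared norms thus have expected sum at most $7/(4n)+5/n^2\le2/n$. By Markov's inequality, all three norms are at most $n^{-1/4}$ with the stated probability.

Suppose $\mathbf A_n\mathbf v=\theta\mathbf v$ with $\|\mathbf v\|=1$ and $|\theta|>2n^{-1/8}$. Then $\|B^*\mathbf v\|\ge n^{-1/8}$ and $\|(T-\theta)B^*\mathbf v\|\le n^{-1/4}$, so $\theta$ is within $n^{-1/8}$ of $\Lambda(\mathbf W)$. The converse direction follows by applying $B$ to an eigenfunction of $T$. Smaller eigenvalues are within $2n^{-1/8}$ of $0$. $\square$

**Theorem 2** (Transferable designs)**.** Let $\mathbf W\in\mathcal W_\alpha$, let $h$ be $L$-Lipschitz, and let $20\le n'\le n$.

(a) There is $p\in\mathcal P_K$, depending only on $\mathbf W,h,K,n$, such that $\|p(\mathbf A_n)-h(\mathbf A_n)\|\le CL\,R_\alpha(K,n)$ with probability at least $1-2/\sqrt n$.

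(b) There is $p\in\mathcal P_K$, depending only on $h$, $K$ and the subgraph $\mathbf G_{n'}$ on the first $n'$ nodes, such that $\|p(\mathbf A_n)-h(\mathbf A_n)\|\le CL\,R_\alpha(K,n')$ with probability at least $1-4/\sqrt{n'}$.

*Proof.* For (a), take the best approximation of $h$ on the $2n^{-1/8}$-neighborhood of $\Lambda(\mathbf W)$ and apply Lemmas 2 and 3. For (b), put $\delta=2(n')^{-1/8}$ and use the $2\delta$-neighborhood of $\Lambda(\mathbf G_{n'})$. When the conclusion of Lemma 3 holds for both graphs, this set contains $\Lambda(\mathbf G_n)$ and lies within $3\delta$ of $\Lambda(\mathbf W)$. Apply Lemma 2. $\square$

## IV. Limits of filter transferability

Theorem 2 is already optimal for the response $h(\lambda)=|\lambda|$ and one known input. We show that no design rule can avoid the event

$$\big\|p(\mathbf A_n)\mathbf x_n-|\mathbf A_n|\mathbf x_n\big\|>c\,R_\alpha(K,n)\,\|\mathbf x_n\| .\tag{2}$$

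**Theorem 3** (One unseen node)**.** For every $\alpha\ge1/2$ there are $c,c_0,n_0>0$ with the following property. If $n\ge n_0$ and $K\le n^{c_0}$, there are $\mathbf W\in\mathcal W_\alpha$ and $\phi\in L_2$ such that every design rule with one unseen node satisfies (2) with probability at least $1/2$.

With more unseen nodes, the bound extends to almost linear order and holds with high probability.

**Theorem 4** (Many unseen nodes)**.** For every $\alpha\ge1/2$ and $\epsilon\in(0,1)$ there are $c,n_0>0$ with the following property. If $n\ge n_0$ and $Kn^\epsilon\le d\le n$, there are $\mathbf W\in\mathcal W_\alpha$ and $\phi\in L_2$ such that every design rule with $d$ unseen nodes satisfies (2) with probability at least $1-n^{-\epsilon/2}$. For $\alpha>1$, a single $\{0,1\}$-valued graphon works for all $K$ and $n$, with $\phi$ depending on them.

Together, the theorems say how large a graph must be before it behaves like its graphon for filter design. In the range $K\le n^{1-\epsilon}$, graphon designs retain the error $O(K^{-1-\alpha})$ throughout $\mathcal W_\alpha$ if and only if $\log n=\Omega(K)$. The graph must be exponentially large in the filter order, although its spectrum converges at a polynomial rate.

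The graphons we construct have infinitely many eigenvalues of each sign, and all their nonzero eigenvalues are simple. The non-derogatory assumption of [1] therefore does not remove the obstruction.

## V. Construction of the hard graphons

A successful filter must work for many outcomes of the unseen part of the graph. We collect $K+1$ eigenvalues, each from its own outcome, at which no polynomial of degree $K$ can follow $|\lambda|$. Section V-A identifies such points, and Section V-B builds a graphon with eigenvalues near them. Section V-C shows that the unseen nodes produce enough distinct values.

### A. Frequencies that no filter can match

Fix $\gamma\in(0,1]$ and $H\ge1+\log K$. For $1\le j\le K$, put

$$\kappa=\frac{\gamma}{200H},\qquad\beta_j=(j/K)^\gamma,\qquad t_j=je^{\beta_j}.$$

Also put $\beta_0=\beta_1$ and $t_0=1/3$.

**Lemma 4.** Suppose that $z_0,\dots,z_K>0$ satisfy

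$$|\log(z_j/t_j)|\le\kappa\beta_j\quad(0\le j\le K),\tag{3}$$

$$|1-z_i^2/z_j^2|\ge e^{-H}\quad(1\le i,j\le K,\ i\ne j).\tag{4}$$

Then no $q\in\mathcal P_K$ satisfies

$$|q(0)|\le\tfrac1{150},\qquad|q(z_j^2)-z_j|\le\tfrac1{150}(j+1)^{3/4}\quad(0\le j\le K).\tag{5}$$

If $H=3K$, condition (4) follows from (3).

*Proof.* We first show that, for $1\le i\le K$,

$$\prod_{1\le j\le K,\ j\ne i}|1-z_i^2/z_j^2|\ge\frac1{2e}.\tag{6}$$

*Reference points.* With $j$ in place of $z_j$, the product equals $(K-i)!(K+i)!/(2K!^2)\ge1/2$. Passing to the points $t_j$ increases every factor with $j>i$, and multiplies each factor with $j<i$ by at least $e^{2(\beta_i-\beta_j)}$. By concavity, $\sum_{1\le j<i}\beta_j\le2^{-\gamma}(i-1)\beta_i$ and $1-2^{-\gamma}\ge\gamma/2$. The product for the $t_j$ is thus at least $\frac12e^{\gamma(i-1)\beta_i}$.

*Perturbation.* Write $z_i^2/z_j^2=e^\xi t_i^2/t_j^2$. By (3) and $\beta_j\le\beta_i\max\{1,j/i\}$,

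$$|e^\xi-1|\le4\kappa(\beta_i+\beta_j)\le8\kappa\beta_i(i+j)/i .$$

Set $\Delta=16\kappa i\beta_i\le i/2$. Since $|t_j^2/t_i^2-1|\ge|j^2/i^2-1|$,

$$\left|\frac{1-z_i^2/z_j^2}{1-t_i^2/t_j^2}-1\right|=\frac{|e^\xi-1|}{|t_j^2/t_i^2-1|}\le\frac{\Delta}{2|i-j|}.$$

A factor with $|i-j|\ge\Delta$ is therefore multiplied by at least $e^{-\Delta/|i-j|}$. Together, these multipliers are at least $e^{-2\Delta H}$.

There are at most $2\Delta$ other factors. For them $j\ge i/2$, so $|1-t_i^2/t_j^2|\le4e^2$. By (4), each is multiplied by at least $e^{-H-4}\ge e^{-5H}$. The total multiplier is at least $e^{-12\Delta H}\ge e^{-\gamma i\beta_i}$, which proves (6).

*Extrapolation to zero.* Let $w_i=\prod_{0\le j\le K,\,j\ne i}(1-z_i^2/z_j^2)^{-1}$. By Lagrange interpolation, the functional

$$\mathcal Lf=\sum_{i=0}^Kw_if(z_i^2)-f(0)$$

vanishes on $\mathcal P_K$. Condition (3) gives $z_0\in[1/4,1/2]$ and $z_j\ge j$. Hence $|w_0|\le\pi/2$ by Wallis' product, and $|w_i|\le2e/(4i^2-1)$ for $i\ge1$ by (6). If (5) held, we would get

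$$|\mathcal L\sqrt{\cdot}\,|\le\frac1{150}\Big(1+\frac\pi2+2e\sum_{i\ge1}\frac{(i+1)^{3/4}}{4i^2-1}\Big)<\frac{18}{150}<\frac18,\tag{7}$$

because the series is at most $2^{3/4}\zeta(5/4)/3$ and $\zeta(5/4)\le5$.

Now let $\Omega(y)=\prod_{j=0}^K(1-y/z_j^2)$ and $f_\tau(y)=\tau^2/(y+\tau^2)$. The function $f_\tau(y)(1-\Omega(y)/\Omega(-\tau^2))$ belongs to $\mathcal P_K$ and agrees with $f_\tau$ at every $z_j^2$. Thus $\mathcal Lf_\tau=-1/\Omega(-\tau^2)$. From $\sqrt y=\frac2\pi\int_0^\infty(1-f_\tau(y))\,d\tau$ we obtain

$$\mathcal L\sqrt{\cdot}=\frac2\pi\int_0^\infty\frac{d\tau}{\Omega(-\tau^2)}\ge\frac2\pi\int_0^\infty e^{-\tau^2\sum_jz_j^{-2}}d\tau\ge\frac1{\sqrt{\pi(16+\pi^2/6)}}>\frac18 .$$

This contradicts (7).

Finally, if $H=3K$, then (3) gives $|\log(z_i/z_j)|\ge1/K-2\kappa\ge1/(2K)$ for distinct $i,j\ge1$. So $|1-z_i^2/z_j^2|\ge1-e^{-1/K}\ge e^{-3K}$. $\square$

### B. The graphon and the signal

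Given an exponent $a>1$ specified below, set

$$H=3\min\{K,\log n\},\qquad\gamma=\min\{1/a,\epsilon/10\},\qquad m=\lceil2a/\kappa\rceil,$$

$$b=\frac{2^{-\alpha-5}}{\zeta(a)},\qquad\lambda_l=bm^{-\alpha}(m/l)^a,\qquad\eta=\frac{\lambda_m}{eK}.$$

For Theorem 3, take $\epsilon=1/2$. In all cases $m=\Theta(H)$ and $\eta=\Theta(R_\alpha(K,n))$. We realize the eigenvalues $\pm\lambda_l$ using a dense *core* for $l\in\mathcal C$ and complete bipartite blocks for $l\in\mathcal B$, as follows.

| Case | $a$ | $\mathcal C$ | $\mathcal B$ |
|---|---|---|---|
| Theorem 3 | $\max\{2,\alpha\}$ | $m\le l\le M=m^2+9mK$ | $l>M$ |
| Theorem 4, $\alpha\le1$ | $2$ | $m\le l\le M=m^2$ | $l>M$ |
| Theorem 4, $\alpha>1$ | $\alpha$ | empty | $l\ge1$ |

In the first two cases $\lambda_l\le bm^{3/2}l^{-2}$ for $l\ge m$, so $\sum_{\mathcal C}\lambda_l^2\le2b^2$ and $\sum_{\mathcal B}\lambda_l\le b$. In the third, $\lambda_l=bl^{-\alpha}$ is independent of $K$ and $n$, and $\sum_{\mathcal B}\lambda_l=2^{-\alpha-5}$. We can therefore choose disjoint intervals in $[0,1]$ of lengths

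$$|X|=\tfrac23,\quad|Z|=\tfrac14,\quad|Y_l|=24\lambda_l^2\ \ (l\in\mathcal C),\quad|U_l|=|U_l'|=\lambda_l\ \ (l\in\mathcal B).$$

For $l\in\mathcal C$, let $r_l$ be distinct Rademacher functions on $X$. They take values $\pm1$, have mean zero, and are orthogonal. Let $\chi_l$ equal $1$ on one half of $Y_l$ and $-1$ on the other. Extend these functions by zero. Define the symmetric kernel

$$\mathbf W(u,v)=\begin{cases}\frac12+\frac14r_l(u)\chi_l(v),&u\in X,\ v\in Y_l,\\1,&u\in U_l,\ v\in U_l',\end{cases}$$

with value zero on all other unordered pairs.

Put $\psi_l=\chi_l/\sqrt{|Y_l|}$ for $l\in\mathcal C$ and $\psi_l=\mathbb 1_{U_l}/\sqrt{|U_l|}$ for $l\in\mathcal B$. Each bipartite block has nonzero eigenvalues $\pm\lambda_l$. The core has eigenvalues $\pm\lambda_l$ with unit eigenfunctions

$$\varphi_l^\pm=\big(\psi_l\pm r_l/\sqrt{|X|}\big)/\sqrt2 .$$

The only other nonzero eigenvalues of a nonempty core come from the constant $1/2$. They are $\pm\lambda_*$, where $\lambda_*=2(\sum_{\mathcal C}\lambda_l^2)^{1/2}\in[2\lambda_m,3b]$. The spectrum is symmetric, and its $k$th largest positive element is at most $3bk^{-\alpha}\le(2k)^{-\alpha}$. Hence $\mathbf W\in\mathcal W_\alpha$.

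For $0\le j\le K$, let $l(j)=\lceil y_j\rceil$ with $y_j=m(eK/t_j)^{1/a}$. We call these indices *active*. Many values of $j$ may share one. Since $m/\beta_j\le y_j\le9mK$, every active index is in $\mathcal C\cup\mathcal B$, and in the case of Theorem 3 it is in $\mathcal C$. Moreover,

$$0\le\log\frac{\eta t_j}{\lambda_{l(j)}}=a\log\frac{l(j)}{y_j}\le\frac a{y_j}\le\frac{\kappa\beta_j}2 .\tag{8}$$

Consequently, $z_j=\theta/\eta$ satisfies (3) whenever

$$|\log(\theta/\lambda_{l(j)})|\le\kappa K^{-\gamma}/2 .\tag{9}$$

For active $l$, let $g_l=\max\{(j+1)^{-3/4}:l(j)=l\}$. The input signal is

$$\phi=2\cdot\mathbb 1_Z+\sum_{l\text{ active}}g_l\psi_l,\qquad\|\phi\|^2\le1+\zeta(3/2)<4 .$$

*Proof of Theorem 1(c).* Use the first construction with $H=3K$. Suppose $\|p(T_{\mathbf W})-|T_{\mathbf W}|\|\le\eta/150$, and define $q\in\mathcal P_K$ by

$$q(z^2)=\frac{p(\eta z)+p(-\eta z)}{2\eta}.\tag{10}$$

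The spectrum is symmetric and contains $0$, so (5) holds with $z_j=\lambda_{l(j)}/\eta$. This contradicts Lemma 4, and $\eta=\Theta(K^{-1-\alpha})$. $\square$

### C. Eigenvalues of the sampled graph

From now on, $n$ is large and the hypotheses of Theorem 3 or 4 hold. For $l\in\mathcal B$, let $N_l,N_l'$ count the labels in $U_l,U_l'$, and set $\theta_l=\sqrt{N_lN_l'}/n$. Let $\mathbf A_c$ be $\mathbf A_n$ with only the core edges retained. For $l\in\mathcal C$, let $\theta_l$ be its $(l-m+2)$th largest eigenvalue.

**Lemma 5.** If $c_0$ is small enough, there is an event $\mathcal G$ of probability at least $1-3n^{-1/2}$ on which the following hold for every active $l$.

(i) The set $Z$ and the support of $\psi_l$ each contain between half and twice their expected number of labels.

(ii) $|\log(\theta_l/\lambda_l)|\le\kappa K^{-\gamma}/2$, and $\mathbf A_n$ has a unit eigenvector $\mathbf v_l$ for $\theta_l$ with $\langle\mathbf v_l,\mathbf x_n\rangle\ge g_l\sqrt n/2$.

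(iii) If $l\in\mathcal C$ and $u_i\in X\cup Y_l$, then $[\mathbf v_l]_i$ has the sign of $\varphi_l^+(u_i)$ and modulus at least $\frac34n^{-1/2}$.

*Proof. Bipartite blocks.* These are active only in Theorem 4, where $K\le n^{1-\epsilon}$. Put $\tau=\kappa K^{-\gamma}/4$. By (8), active indices have $\lambda_l\ge\eta/4$, so

$$\tau^2n\lambda_l\ge nK^{-1-2\gamma}(\log n)^{-C}\ge n^{\epsilon/2}.$$

By Chernoff's bound, all active $N_l,N_l'$ are within a factor $1\pm\tau$ of $n\lambda_l$, except with probability $o(1/n)$. This gives (i) for these blocks and the estimate on $\theta_l$. The Perron vector of the block has inner product $g_l\sqrt{N_l/(2\lambda_l)}\ge g_l\sqrt n/2$ with $\mathbf x_n$.

*Core.* Write $O_*(\cdot)$ for a bound up to a factor $CM^C$, with $C$ depending only on $\alpha$. We have $M=O(\log^2n)$ in Theorem 4 and $M=O(n^{2c_0})$ in Theorem 3. For small $c_0$, each of the finitely many such factors below is at most $n^{1/100}$.

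Let $(\nu_k,\varphi_k)$ be the nonzero eigenpairs of the core. Their number, the suprema $\|\varphi_k\|_\infty$, and the reciprocals of the gaps in $\{0\}\cup\{\nu_k\}$ are all $O_*(1)$. Put $[\mathbf f_k]_i=\varphi_k(u_i)/\sqrt n$. Given the labels, $\mathbf A_c$ has mean $\bar{\mathbf A}=\sum_k\nu_k\mathbf f_k\mathbf f_k^{\mathsf T}$. We require, for all $k,k'$,

$$\|\mathbf A_c-\bar{\mathbf A}\|\le n^{-1/8},\quad|\langle\mathbf f_k,\mathbf f_{k'}\rangle-\delta_{kk'}|\le n^{-1/8},\quad\sqrt n\,\|\mathbf A_c\mathbf f_k-\nu_k\mathbf f_k\|_\infty\le n^{-1/8}.\tag{11}$$

At most $2n^3$ closed walks contribute to $\mathbb E\operatorname{tr}(\mathbf A_c-\bar{\mathbf A})^4$, each by at most $n^{-4}$. The first inequality thus fails with probability at most $2n^{-1/2}$. The other two fail with probability $o(1/n)$ by Hoeffding's inequality, conditioning on $u_i$ for coordinate $i$ of the third. Chernoff's bound gives (i) for $Z$ and the $Y_l$, again except with probability $o(1/n)$.

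By (11), the $\mathbf f_k$ are within $O_*(n^{-1/8})$ of an orthonormal system $\mathbf e_k$, and $\|\mathbf A_c-\sum_k\nu_k\mathbf e_k\mathbf e_k^{\mathsf T}\|=O_*(n^{-1/8})$. By the Weyl and Davis–Kahan inequalities [16], a symmetric perturbation of norm $\varepsilon$ moves ordered eigenvalues by at most $\varepsilon$. It moves the suitably signed unit eigenvector of a simple eigenvalue by $O(\varepsilon/\mathrm{gap})$. If $\mathbf f$ is the vector associated with $\varphi_l^+$, we obtain

$$|\theta_l-\lambda_l|+\|\mathbf v_l-\mathbf f\|=O_*(n^{-1/8}).$$

This gives the estimate on $\theta_l$, since $K^{-\gamma}\ge n^{-1/10}$ and $1/\kappa\le M$. The core has no edges to the rest of the graph, so $\mathbf v_l$ is also an eigenvector of $\mathbf A_n$.

Next,

$$\theta_l(\mathbf v_l-\mathbf f)=(\mathbf A_c\mathbf f-\lambda_l\mathbf f)+\mathbf A_c(\mathbf v_l-\mathbf f)+(\lambda_l-\theta_l)\mathbf f .$$

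Rows of $\mathbf A_c$ have norm at most $n^{-1/2}$, so $\sqrt n\|\mathbf v_l-\mathbf f\|_\infty=O_*(n^{-1/8})$. As $|\varphi_l^+|\ge\sqrt3/2$ on $X\cup Y_l$, this proves (iii).

Finally, if $l(j)\in\mathcal C$, then (8) gives $KM^{-a}\le j+1\le2K$. The coefficients $g_l$ in the core thus have ratios $O_*(1)$. Using $\psi_l=(\varphi_l^++\varphi_l^-)/\sqrt2$ and (11),

$$\langle\mathbf v_l,\mathbf x_n\rangle/\sqrt n=g_l\big(2^{-1/2}+O_*(n^{-1/8})\big)\ge g_l/2 .\qquad\square$$

Let $\mathcal F$ be the information available to the design rule. Let $\mathcal U$ be the event that at least half of the $d$ unseen nodes have labels in $X$. For the core, the next proof adapts Erdős's antichain argument for the Littlewood–Offord problem [17].

**Lemma 6.** Fix $\mathcal F$. For every active $l$ and every interval $J$ of length $n^{-2}/2$,

$$\mathbb P(\mathcal G\cap\mathcal U\cap\{\theta_l\in J\}\mid\mathcal F)\le\rho/\lambda_l,$$

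where $\rho=Cn^{-1/2}$ in Theorem 3 and $\rho=n^{o(1)}/d$ in Theorem 4.

*Proof.* Let $l\in\mathcal C$. Condition further on all labels, and on all edges except those between unseen nodes in $X$ and nodes in $Y_l$. We may assume that the labels satisfy $\mathcal U$ and Lemma 5(i). Then the number $N$ of remaining pairs is at least $6dn\lambda_l^2$.

Encode such a pair $(i,k)$ by the bit $[\mathbf S_n]_{ik}$ if $r_l(u_i)\chi_l(u_k)=1$, and by its complement otherwise. The bits are independent Bernoulli$(3/4)$ variables. Consider two distinct configurations in $\mathcal G$, with the primed one coordinatewise larger. By Lemma 5(iii), every changed pair contributes at least $\frac98n^{-2}$ to the right side of

$$(\theta_l'-\theta_l)\langle\mathbf v_l',\mathbf v_l\rangle=\langle\mathbf v_l',(\mathbf A_n'-\mathbf A_n)\mathbf v_l\rangle .$$

Hence $|\theta_l'-\theta_l|>n^{-2}$, and the configurations in $\mathcal G\cap\{\theta_l\in J\}$ form an antichain. The LYM inequality [18] states that $\sum_s\binom N{|s|}^{-1}\le1$ over an antichain, where $|s|$ counts the ones in $s$. Its probability is therefore at most the largest atom of $\mathrm{Bin}(N,3/4)$, which is at most $C/(\lambda_l\sqrt{dn})$. This suffices for both theorems.

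Now let $l\in\mathcal B$. Since $n^2\theta_l^2$ is an integer and $\theta_l\le1/2$, distinct values of $\theta_l$ differ by at least $n^{-2}$. So $J$ determines the product $N_lN_l'$, which is positive on $\mathcal G$. A positive integer at most $n^2$ has $n^{o(1)}$ divisors [19], leaving $n^{o(1)}$ possible pairs $(N_l,N_l')$.

Each pair prescribes how many unseen labels fall in $U_l$ and in $U_l'$, and one of these numbers is at most $d/2$. That count takes its prescribed value with probability at most $C/\sqrt{d\lambda_l}$. Given it, the other count is binomial with at least $d/2$ trials and parameter $\lambda_l/(1-\lambda_l)\le1/3$, so it obeys the same bound. Each pair thus has probability at most $C/(d\lambda_l)$. $\square$

### D. Proof of Theorems 3 and 4

Let $\mathcal S$ be the event $\|p(\mathbf A_n)\mathbf x_n-|\mathbf A_n|\mathbf x_n\|\le\eta\|\mathbf x_n\|/900$. Fix $\mathcal F$. This fixes $p$ and the polynomial $q$ in (10). We claim that

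$$\mathbb P(\mathcal S\cap\mathcal G\cap\mathcal U\mid\mathcal F)\le2\rho/\eta .\tag{12}$$

Consider an outcome in $\mathcal S\cap\mathcal G$. Lemma 5(i) gives $\|\mathbf x_n\|\le3\sqrt n$, so the output error is at most $\eta\sqrt n/300$. The graph is bipartite, with $\mathbf x_n$ supported on one side. Changing signs on the other side fixes $\mathbf x_n$ and sends $\mathbf A_n$ to $-\mathbf A_n$. Hence $p(-\lambda)$, and therefore the even part of $p$, obeys the same error bound.

Restrict the error of the even part to the isolated nodes in $Z$, and separately project it on $\mathbf v_{l(j)}$. Lemma 5(i)–(ii) give

$$|q(0)|\le\tfrac1{150},\qquad\big|q(\theta_{l(j)}^2/\eta^2)-\theta_{l(j)}/\eta\big|\le\tfrac1{150}(j+1)^{3/4}\quad(0\le j\le K).\tag{13}$$

Suppose that (12) fails. For $j=0,\dots,K$ in turn, choose an outcome $\omega_j\in\mathcal S\cap\mathcal G\cap\mathcal U$ consistent with $\mathcal F$, such that $\theta_{l(j)}(\omega_j)$ is at distance at least $n^{-2}/4$ from the $j$ values already chosen. This is possible because, by Lemma 6 and (8), the excluded outcomes have conditional probability at most $j\rho/\lambda_{l(j)}\le2\rho/\eta$.

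Set $z_j=\theta_{l(j)}(\omega_j)/\eta$. These points satisfy (3), by Lemma 5(ii) and (9). If $K\le\log n$, then $H=3K$ and (4) is automatic. Otherwise, since the chosen eigenvalues lie in $(0,1]$,

$$|1-z_i^2/z_j^2|\ge|1-z_i/z_j|\ge n^{-2}/4\ge n^{-3}=e^{-H}.$$

All the outcomes share the same $q$, so (13) gives (5). This contradicts Lemma 4 and proves (12).

In Theorem 3, $\mathbb P(\mathcal U)=2/3$ and $\rho/\eta=O(K^{1+\alpha}n^{-1/2})=o(1)$ for small $c_0$. Thus $\mathbb P(\mathcal S)\le1/3+o(1)\le1/2$.

In Theorem 4, Hoeffding's inequality gives $\mathbb P(\mathcal U^c)\le e^{-d/18}$, and $\rho/\eta\le n^{o(1)}K/d\le n^{-\epsilon+o(1)}$. Thus

$$\mathbb P(\mathcal S)\le3n^{-1/2}+e^{-d/18}+n^{-\epsilon+o(1)}\le n^{-\epsilon/2}.$$

Since $\eta=\Theta(R_\alpha(K,n))$, both theorems follow. $\square$

## VI. Conclusions

We have determined how much a graphon helps in designing a polynomial filter for a Lipschitz response. Over all graphons and for $K\le n^{1-\epsilon}$, it improves Jackson's rate by a factor of order $\sqrt{\min\{K,\log n\}}$. For $K\le n^{c_0}$, seeing $n-1$ nodes as well gives no further improvement in the worst case, whereas seeing all $n$ gives a factor $\sqrt K$.

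The lower bounds concern coefficients fixed before the unseen nodes arrive, so they do not cover adaptive Krylov iterations or rational filters. The hard signals have bounded energy but not uniformly bounded amplitude, and the constants are not optimized. It remains open how far the range $K\le n^{c_0}$ can be extended when only one node is unseen.
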